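\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\abig{{\rm a}}
\def\Qu{{\sf Q}}

\begin{document}

\title{Limits of fast methods for elliptic problems with quasiperiodic coefficients of high contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
Tensor methods aim to solve elliptic equations whose coefficients oscillate on a scale $\epsilon$ at a cost polynomial in $|\log\epsilon|$. We show that in dimension $d\ge2$ such a bound cannot hold uniformly in the contrast $\kappa$, unless ${\rm P}={\rm PSPACE}$. For a scalar coefficient with values in $[1/\kappa,1]$ and the unit load, the energy of the solution lies between two constant multiples of $1$ and $\kappa$. We prove that for every $\alpha\in(0,1/2)$ it is PSPACE-complete to distinguish energies below $\kappa^{\alpha}$ from energies above $\kappa^{1-\alpha}$. This holds for coefficients that are sums of a fixed number of cosines, depending only on $\alpha$ and $d$, and with $\kappa$ an arbitrarily small power of $1/\epsilon$. Such coefficients have bounded quantized tensor train (QTT) ranks. Consequently, unless ${\rm P}={\rm PSPACE}$, no method of polylogarithmic cost improves by a power of $\kappa$ on the worst-case condition number, or on the two-sided energy error bounds, supplied by the Laplacian. Under the exponential time hypothesis, even the cost $\kappa^{o(1/\log\log\kappa)}|\log\epsilon|^{O(1)}$ is excluded.
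\end{abstract}

\section{Introduction}

Two parameters govern the difficulty of a diffusion problem in a composite medium: the length $\epsilon$ on which the conductivity oscillates, and the contrast $\kappa$. Consider the problem
\begin{equation}\label{1.1}
-{\rm div}(A_\epsilon(x)\nabla u_\epsilon)=1\quad\text{in }\Omega=(0,1)^d,\qquad
u_\epsilon=0\quad\text{on }\partial\Omega,
\end{equation}
with a scalar coefficient of the simplest quasiperiodic type,
\begin{equation}\label{1.2}
A_\epsilon(x)=a(x/\epsilon),\qquad
a(y)=\sum_{l=1}^m c_l\cos2\pi(\omega_l\cdot y+\varphi_l),\qquad
\frac1\kappa\le a\le1 .
\end{equation}
We write $\abig_\epsilon(v,w)=\int_\Omega A_\epsilon\nabla v\cdot\nabla w\,dx$ and $\|v\|_\epsilon^2=\abig_\epsilon(v,v)$, and denote the $L^2$ norm by $\|\cdot\|$. The energy of the solution is
\begin{equation}\label{1.3}
J:=\|u_\epsilon\|_\epsilon^2=\int_\Omega u_\epsilon\,dx
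=\max_{0\ne v\in H^1_0(\Omega)}\frac{\left(\int_\Omega v\,dx\right)^2}{\|v\|_\epsilon^2}.
\end{equation}
If the constant $J_0$ is the energy for the Laplacian, then
\begin{equation}\label{1.4}
J_0\le J\le\kappa J_0 .
\end{equation}

Khoromskij and Repin \cite{KR1,KR2} treat such problems by an iteration in which only a simple operator $-{\rm div}A_0\nabla$ is inverted. For constant $A_0$ its contraction factor is $(\kappa-1)/(\kappa+1)$; our $\kappa$ is the reciprocal of the parameter so denoted in \cite{KR1}. The same simple operator gives guaranteed two-sided error bounds. All vectors are stored in the QTT format \cite{Kh}, in which the coefficient (\ref{1.2}) has ranks at most $2m$ on every uniform dyadic grid and for every ordering of the digits. The cost is $O(|\log\epsilon|^q)$, provided that the ranks of the iterates remain small. Rank bounds polylogarithmic in the accuracy were later proved by Kazeev, Oseledets, Rakhuba and Schwab \cite{KORS} for analytic coefficients with separated scales and fixed ellipticity constants. See \cite{JER} for a recent QTT solver.

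The number of steps and the gap between the error bounds in \cite{KR1} grow like powers of $\kappa$, and that paper singles out the combination of small $\epsilon$ and high contrast as the difficult case. Accelerated iterations need a number of steps of order $\sqrt\kappa$ (see, e.g., \cite{MSM}). On the other hand, direct elimination in a discrete system has a bit cost polynomial in $\log\kappa$, but also in $1/\epsilon$. It is natural to ask whether a better preconditioner, estimator or data format can make the cost polylogarithmic in both parameters at once.

We show that for $d\ge2$ this is impossible unless ${\rm P}={\rm PSPACE}$, and that even the trivial bounds (\ref{1.4}) cannot be substantially improved at such a cost. For each $\alpha\in(0,1/2)$ there is a \emph{fixed} number $m$ such that deciding between
\begin{equation}\label{1.5}
J\le\kappa^{\alpha}\qquad\text{and}\qquad J\ge\kappa^{1-\alpha}
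\end{equation}
is PSPACE-complete for the coefficients (\ref{1.2}) with rational data (Theorem \ref{th4.1}). One may take $\epsilon=\kappa^{-\theta}$ with any fixed integer $\theta\ge1$. The result applies to all algorithms, whether or not they use tensors. It does not concern bounded contrast, and so it does not conflict with the results quoted above.

Earlier hardness results for related problems allow much richer data. Kawamura, Steinberg and Ziegler \cite{KSZ} relate the Poisson problem to the counting class $\#{\rm P}$, for arbitrary polynomial-time computable data. Inversion of exponentially ill-conditioned matrices with efficiently computable entries is PSPACE-complete \cite{FL}. So is following a path in a planar grid described by a Boolean circuit \cite{Go}. Plaisted \cite{Pl} proved NP-hardness results for sparse polynomials on the unit circle, with a growing number of terms. In our problem there is no circuit in the input, the load is constant, and the medium is specified by a bounded list of numbers. The nearest result of this kind known to us is that of Nguyen and Pak \cite{NP} on Presburger sentences with a bounded number of symbols, which are complete for levels of the polynomial hierarchy.

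Several ingredients of the proof are known. A Boolean formula can be evaluated by series and parallel connections; for planar grids see \cite{ABCDR,Go}. The conductance of a smooth medium of high contrast is governed by a network whose bonds pass through saddle points \cite{Ko,BP}. The crossings of a checkerboard nodal set can be opened by a small perturbation of prescribed sign, a device that goes back to Stern (see \cite{BH}). The new step is to produce an exponentially large series-parallel network, which evaluates a given quantified formula, from boundedly many plane waves.

In outline, we number the nodes of the evaluation tree so that the children of $n$ are $3n$, $3n+1$ and $3n+2$. Then every level of the tree has the same planar layout, bounded by straight lines, and periodic repetition generates the whole tree. The formula is written in the ternary digits of the number of the root. Each level shifts these digits by one place, so that waves of a few fixed periods read the formula one instruction at a time. Section 2 constructs this network. Section 3 converts it into a coefficient and estimates the energy. Section 4 contains the main theorem and its consequences for preconditioning and error control. In Section 5 we add an elementary unconditional bound on QTT ranks and some comments.

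\section{Quasiperiodic networks}

A \emph{bond} is a unit segment joining two neighbouring points of $\mathbb Z^2$. A \emph{network} declares each bond open or closed, and a \emph{cluster} is a connected component of the graph formed by $\mathbb Z^2$ and the open bonds.

\subsection{Formulas with four offsets}

We start from a quantified Boolean formula
\begin{equation}\label{2.1}
\Phi=\Qu'_1z_1\,\Qu'_2z_2\cdots\;(T_0\vee\dots\vee T_{\mu-1}),
\end{equation}
where each $T_j$ is a conjunction of three literals and every variable occurs. Deciding the truth of $\Phi$ is PSPACE-complete \cite{SM}. By repeating terms we may assume that $\mu=2^\nu$ and that $\mu$ exceeds any given constant. Set
$$
b=2\nu,\qquad S=6\mu b .
$$
We rewrite $\Phi$ in the form
\begin{equation}\label{2.2}
\Qu_1w_1\cdots\Qu_Sw_S\ \bigwedge_{t=1}^S
C_t(w_t,w_{t-1},w_{t-2},w_{t-b},w_{t-S/2}),
\end{equation}
where the Boolean function $C_t$ ignores arguments with nonpositive index.

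List the occurrences of literals in (\ref{2.1}) as $e=1,\dots,3\mu$, in the order of their variables in the prefix. Occurrence $e$ belongs to a term $T_{j(e)}$ and requires that $z_{i(e)}=\beta_e$. Divide $w_1,\dots,w_S$ into $6\mu$ consecutive blocks of length $b$.

The first $3\mu$ blocks hold the assignment. The blocks $e$ with $i(e)=i$ form an interval. Its first variable has the quantifier $\Qu'_i$ and no constraint. Its other variables are existential and satisfy $w_t=w_{t-1}$.

All variables of the last $3\mu$ blocks are existential. Write block $3\mu+e$ as $(r_1,s_1,\dots,r_\nu,s_\nu)$ and impose the following constraints.
\begin{itemize}
\item If $e>1$, each $r_l$ equals the variable $b$ places earlier.
\item With $s_0=1$, we have $s_l=1$ if and only if $s_{l-1}=1$ and $r_l$ is the $l$th binary digit of $j(e)$.
\item If $s_\nu=1$, then the variable $S/2$ places before $s_\nu$ equals $\beta_e$. This variable lies in block $e$.
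\end{itemize}
Thus all these blocks hold the digits of one index $j$, and the constraints can be satisfied exactly when the three literals of $T_j$ are true. Hence (\ref{2.2}) is equivalent to $\Phi$.

From now on $w_t$ ranges over $\{0,1,2\}$, and both $1$ and $2$ are read as true. This does not change the truth of (\ref{2.2}).

There are $2^{33}<3^{21}$ possible pairs $(\Qu_t,C_t)$. Fix an encoding of them by $21$ ternary digits $\zeta^1_t,\dots,\zeta^{21}_t$, and let $\zeta^l$ be the word $\zeta^l_1\dots\zeta^l_S$. The \emph{root} $R$ is the integer with ternary expansion $1\zeta^{21}\dots\zeta^1$. The \emph{nodes of depth} $t$, $1\le t\le S$, are the integers with expansions
$$
1\,\zeta^{21}\dots\zeta^1\,w_1\dots w_t .
$$
All nodes are smaller than $H:=3^{22S+1}$, and the children of $n$ are $3n,3n+1,3n+2$.

Number the digit positions from the right, starting with $0$. In a node of depth $t$, position $lS$ contains $\zeta^l_t$. The arguments of $C_t$ are in positions $0,1,2,b,S/2$. \emph{None of these $26$ positions depends on $t$.} We can therefore define two predicates ${\rm all}(n)$ and ${\rm ok}(n)$ on the nonnegative integers, depending only on these digits, which for a node of depth $t$ mean that $\Qu_t=\forall$ and that $C_t$ holds, respectively. The predicate ${\rm all}$ uses only the positions $lS$, so it has the same value at $3n$, $3n+1$ and $3n+2$.

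For a node of depth $S$ put ${\rm val}(n)={\rm ok}(n)$. For a node of smaller depth put
\begin{equation}\label{2.3}
{\rm val}(n)={\rm ok}(n)\wedge
\begin{cases}
\bigwedge_{\sigma=0}^2{\rm val}(3n+\sigma)&\text{if ${\rm all}(3n)$},\\[2pt]
\bigvee_{\sigma=0}^2{\rm val}(3n+\sigma)&\text{otherwise}.
\end{cases}
\end{equation}
At the root use the same formula without ${\rm ok}(n)$. Since $C_t$ involves no variable later than $w_t$, the value ${\rm val}(R)$ is the truth value of $\Phi$.

\subsection{The planar layout}

Let $N=27H$ and $Y=2SN$, so that
\begin{equation}\label{2.4}
\log Y=\Theta(\mu\log\mu).
\end{equation}
We define a network with period $Y$ in both directions by describing it on the points $(i,j)$ with $|i|\le SN$ and $0\le j<Y$.

The right half consists of $S$ identical \emph{stages} $sN\le i\le(s+1)N$, $s=0,\dots,S-1$. In the local coordinate $\xi=i-sN$, $0\le\xi<N$, the open bonds of a stage are the following, where always $1\le j<H$ and $\sigma\in\{0,1,2\}$.
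\begin{itemize}
\item[(a)] The bond from $(\xi,j)$ to $(\xi+1,j)$, if $\xi<j$ or $\xi\ge3j$.
\item[(b)] The bond from $(\xi,j)$ to $(\xi,j+1)$, if $j<\xi<3j$, $\xi<H$, and ${\rm ok}(\xi)$ holds.
\item[(c)] The bond from $(\xi,j)$ to $(\xi,j+1)$, if $\xi=3j+\sigma<H$, and either ${\rm all}(\xi)$ fails or $\sigma=0$.
\item[(d)] The bond from $(\xi,j+1)$ to $(\xi+1,j+1)$, if $\xi=3j+\sigma<H$, ${\rm all}(\xi)$ holds, and $\sigma=1$.
\end{itemize}
The left half is the mirror image, under $i\mapsto-i$, of the same construction with $\sigma=2$ in place of $\sigma=0$ in (c), and $\sigma=0$ in place of $\sigma=1$ in (d). Finally, we close all horizontal bonds that touch the lines $i=\pm SN$, except those in the row $j=R$. There are no open vertical bonds on these lines.

Let $n$ be a node of depth $t\ge1$. Its \emph{foot} in the right half is the point $(n,\lfloor n/3\rfloor+1)$ of stage $S-t$. Its \emph{wire} starts at the foot and rises to $(n,n)$ along the bonds (b), which are open exactly when ${\rm ok}(n)$ holds. It then runs to the left along row $n$, using the bonds (a). If $t<S$, it ends at the point $(3n,n)$ of stage $S-t-1$, and its last three points lie directly below the feet of the three children of $n$. If $t=S$, it meets its mirror image on the line $i=0$. The wire of the root runs along row $R$ from $i=SN$ to the point $(3R,R)$ of stage $S-1$. Feet and wires in the left half are the mirror images of these.

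In each stage the horizontal parts of the wires lie in the regions $\xi\le j$ and $\xi\ge3j$, and the vertical parts lie in $j\le\xi<3j$. Hence wires of different nodes are disjoint. The only other open bonds in $|i|\le SN$ that touch them are the bonds (c), which join a foot to the wire of the parent, and the bonds (d), which join the feet of two siblings. It follows that the subnetwork formed by a node and its descendants, in both halves, is attached to the rest only at the two feet of that node.

If ${\rm all}(3n)$ fails, the subnetworks of the three children are connected in parallel between the two wires of $n$. If ${\rm all}(3n)$ holds, they are connected in series: a path from the right wire of $n$ must cross to the left through child $3n$, return through $3n+1$, and cross again through $3n+2$. By induction from the leaves and (\ref{2.3}), the two feet of $n$ are connected within its subnetwork if and only if ${\rm val}(n)$ holds. In the same way, $(-SN,R)$ and $(SN,R)$ are connected within $|i|\le SN$ if and only if $\Phi$ is true.

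Suppose that $\Phi$ is false. Then a cluster of the periodic network meets at most one of the lines $i\equiv SN\pmod Y$. Also, no open bond touches a row $j\equiv0\pmod Y$. So every cluster lies in a rectangle of size $2Y\times Y$.

\subsection{One test for each bond}

A \emph{test} is a condition on $(i,j)\in\mathbb Z^2$ of the form
\begin{equation}\label{2.5}
(g_1i+g_2j+g_0)\bmod Y<e,
\end{equation}
with integers $0\le g_0,g_1,g_2<Y$ and $0\le e\le Y$. The constant conditions are tests, and so is the negation of a test. If $M$ divides $Y$, the condition that the residue of an integer affine form modulo $M$ lies in a given interval is a test, as one sees on multiplying by $Y/M$.

In the above network, the state of the horizontal or vertical bond starting at $(i,j)$ is a Boolean function of a bounded number of tests. Indeed:
\begin{itemize}
\item The choice of the half, the lines $i=\pm SN$, the range of $j$ and the row $R$ are described by intervals modulo $Y$.
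\item The coordinate $\xi$ is the residue of $i$, $-i$ or $-i-1$ modulo $N$. Its digit in position $l$ is determined by intervals modulo $3^{l+1}$, and this modulus divides $N$ for each of the $26$ positions used.
\item It remains to compare $\xi$ with $j$ and with $3j+\sigma'$, where $|\sigma'|\le3$ and $1\le j\le H$. If $\xi\ge4H$, the outcome is known. Otherwise the difference has modulus less than $N/2$, and its sign is determined by intervals modulo $N$.
\end{itemize}
Hence there is an absolute constant $k\ge2$ such that each of the two states is a disjunction of $k$ conjunctions of $k$ tests, with repetitions allowed.

We now let the geometry evaluate these two Boolean expressions. Put $B=2k-1$ and define a refined network as follows. The point $(i,j)$ is replaced by the square $B(i,j)+\{0,\dots,k-1\}^2$, with all its internal bonds open. Two neighbouring squares are joined by $k$ parallel lines of $k$ bonds each. On the $r$th line, the $s$th bond is open if and only if the $s$th test of the $r$th conjunction holds at $(i,j)$. All other bonds are closed.

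Two neighbouring squares are joined by an open line exactly when the original bond was open. A cluster that meets no square is a single point or part of one line. We have proved the following.

\begin{lemma}\label{le2.1}
There are absolute constants $B$ and $C$ with the following property. From $\Phi$ one can compute in polynomial time an integer $Y$ satisfying (\ref{2.4}), and one test for each of the $2B^2$ bonds $\beta$ whose left or lower end lies in $\{0,\dots,B-1\}^2$. Declare the bond $\beta+B(i,j)$ open if the test of $\beta$ holds at $(i,j)$. This network has period $BY$, and:
\begin{itemize}
\item[\rm(i)] if $\Phi$ is true, there is a simple open path of diameter at most $CY$ from some point $z$ to $z+(BY,0)$;
\item[\rm(ii)] if $\Phi$ is false, every cluster has diameter at most $CY$.
\end{itemize}
\end{lemma}

\section{The oscillating coefficient}

In this section $c$ and $C$ are positive constants that depend only on $d$ and on the integer $p$ introduced in (\ref{3.5}). We assume that $Y$ is large in terms of these constants.

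\subsection{Construction}

For the test (\ref{2.5}) put $z=g_1i+g_2j+g_0$ and
$$
q(i,j)=\cos\frac{\pi(2z-e+1)}{Y}-\cos\frac{\pi e}{Y}
=2\sin\frac{\pi(2z+1)}{2Y}\,\sin\frac{\pi(2e-2z-1)}{2Y}.
$$
This expression is $Y$-periodic in $z$. For an integer $z\in[0,Y)$, both sines have modulus at least $1/Y$, the first is positive, and the second is positive exactly when $z<e$. So $q\ge2Y^{-2}$ when the test holds, and $q\le-2Y^{-2}$ when it fails. We use the same formula for real $(i,j)$.

The trigonometric polynomial
$$
\chi(y)=\prod_{l=1}^2\Bigl(\frac1{2B}\sum_{r=0}^{2B-1}\cos\frac{2\pi ry_l}{B}\Bigr)
$$
equals $1$ on $B\mathbb Z^2$ and vanishes at the other points of $\frac12\mathbb Z^2$. For each of the $2B^2$ bonds $\beta$ in Lemma \ref{le2.1}, let $y_\beta$ be its midpoint and $q_\beta$ the function associated with its test. Define
\begin{equation}\label{3.1}
W(y)=\sum_\beta\chi(y-y_\beta)\,q_\beta\Bigl(\frac{y-y_\beta}{B}\Bigr).
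\end{equation}
Then $W\ge2Y^{-2}$ at the midpoint of every open bond, and $W\le-2Y^{-2}$ at the midpoint of every closed bond. Since $g_1,g_2<Y$, we have $|W|+|\nabla W|\le C$. Now set
\begin{align}
P(y)&=\cos2\pi y_1+\cos2\pi y_2+Y^{-3}W(y_1,y_2),\nonumber\\
V(y)&=1-8\sin^2\pi y_1\,\sin^2\pi y_2,\label{3.2}\\
F(y)&=\frac1{42}\,P(y)V(y)\prod_{l=3}^d\cos2\pi y_l .\nonumber
\end{align}
The function $F$ has period $BY$ in each variable, $|F|\le1/2$, and $|\nabla F|\le C$. On expanding the products, it becomes a sum of at most $C$ cosines. Their amplitudes, frequencies and phases are bounded rational numbers with $O(\log Y)$ bits, computable in polynomial time.

\subsection{Nodal domains}

A \emph{nodal domain} is a connected component of $\{F\ne0\}$. Let first $d=2$.

On an open bond, at distance $t\le1/2$ from its midpoint, the sum of the two cosines in $P$ equals $2\sin^2\pi t\ge8t^2$. Therefore
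\begin{equation}\label{3.3}
P\ge8t^2+Y^{-3}(2Y^{-2}-Ct)\ge2Y^{-5}-CY^{-6}\ge Y^{-5}.
\end{equation}
Moreover, $V=1$ on all bonds.

The \emph{dual segment} of a bond is the perpendicular unit segment with the same midpoint. On it the sum of the two cosines equals $-2\sin^2\pi t$. The same computation gives
\begin{equation}\label{3.4}
P\le-Y^{-5}\quad\text{on the dual segment of every closed bond.}
\end{equation}

Both $P$ and $V$ have constant sign on a nodal domain $D$. There are three cases.

If $V<0$ on $D$, then $D$ meets no bond, and so it lies in a unit square.

If $V>0$ and $P<0$ on $D$, then $D$ meets none of the lines $y_1\pm y_2\in\mathbb Z$. Indeed, on such a line $\sin^2\pi y_1=\sin^2\pi y_2=:s$, and $V>0$ implies
$$
P\ge2-4s-CY^{-3}>2-\sqrt2-CY^{-3}>0 .
$$
Hence $D$ has diameter at most $1$.

If $V>0$ and $P>0$ on $D$, consider the unit squares centred at the points of $\mathbb Z^2$. Their sides are the dual segments, and $P<0$ at their corners. By (\ref{3.4}), a path in $D$ can pass from one square to another only if their centres are joined by an open bond. So $D$ is covered by the squares centred at the points of a single cluster.

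For $d>2$, the nodal domains are products of the planar ones with cubes of side $1/2$. Together with Lemma \ref{le2.1}, this yields the next statement.

\begin{lemma}\label{le3.1}
On every open bond, placed in the plane $y_3=\dots=y_d=0$, we have $F\ge cY^{-5}$. If $\Phi$ is false, every nodal domain of $F$ has diameter at most $CY$.
\end{lemma}

\subsection{Estimates of the energy}

Fix an integer $p\ge2$ and define
\begin{equation}\label{3.5}
\tau=Y^{-p},\qquad\kappa=\tau^{-2p}=Y^{2p^2},\qquad a(y)=\tau^{2p}+F(y)^{2p}.
\end{equation}
Then $1/\kappa\le a\le1$, and $a$ has the form (\ref{1.2}) with at most $C$ terms. Let $0<\epsilon\le1/\kappa$ be arbitrary. In particular, $\epsilon Y$ is small.

\medskip\noindent
\emph{The formula is false.} We construct a trial function whose gradient is confined to the set where the coefficient is of order $1/\kappa$. Fix $\phi\in C_c^\infty(\Omega)$ with $\int\phi\,dx=1$. Choose a point $x_D$ in each nodal domain $D$ of $F(\cdot/\epsilon)$, and put
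$$
\psi(x)=\min\Bigl\{1,\frac{|F(x/\epsilon)|}{\tau}\Bigr\},\qquad
v=\phi+\sum_D\bigl(\phi(x_D)-\phi\bigr)\,\psi\,{\bf 1}_D .
$$
Since $\psi$ vanishes on $\partial D$, the function $\psi{\bf 1}_D$ is Lipschitz with constant $C/(\epsilon\tau)$. By Lemma \ref{le3.1}, $|\phi(x_D)-\phi|\le C\epsilon Y$ on $D$. Each summand is therefore Lipschitz with constant $CY/\tau$. The summands vanish outside disjoint open sets, so $v$ is Lipschitz and $|\nabla v|\le CY/\tau$.

Next, $|v-\phi|\le C\epsilon Y$, and $v$ vanishes at distance more than $C\epsilon Y$ from the support of $\phi$. Thus $v\in H^1_0(\Omega)$ and $\int v\,dx\ge1/2$. On the open set where $|F(x/\epsilon)|>\tau$, the function $v$ is locally constant. On its complement, $A_\epsilon\le2/\kappa$. Hence $\|v\|_\epsilon^2\le CY^2\tau^{-2}\kappa^{-1}$, and (\ref{1.3}) gives
\begin{equation}\label{3.6}
J\ge c\,\kappa\,Y^{-2p-2}.
\end{equation}

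\medskip\noindent
\emph{The formula is true.} Here we construct a flux. Take the unit flow along the path of Lemma \ref{le2.1}(i), regarded as a vector measure in the plane, and sum its translates by $BY\mathbb Z^2$. The sources and sinks cancel, so the sum is divergence free. Its mean value is $(BY)^{-1}(1,0)$. Each bond is used by at most $C$ translates, because the path is simple and has diameter at most $CY$.

Multiply this measure by $BY$ and mollify it at the radius $c'Y^{-5}$. By Lemma \ref{le3.1} and the bound on $\nabla F$, the constant $c'$ can be chosen so that $F\ge cY^{-5}$ on the resulting support. If $d>2$, append zero components and multiply by $\prod_{l\ge3}\eta(y_l)$, where $\eta$ is a fixed smooth $1$-periodic function of mean one, supported where $\cos2\pi y_l\ge1/2$. We obtain a smooth $BY$-periodic field $\gamma$ such that
$$
{\rm div}\,\gamma=0,\qquad\gamma_1\text{ has mean }1,\qquad|\gamma|\le CY^6,\qquad
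a\ge cY^{-10p}\ \text{ on }{\rm supp}\,\gamma .
$$

Let $\gamma^\epsilon=\gamma(\cdot/\epsilon)$. Since $\gamma^\epsilon_1={\rm div}(x_1\gamma^\epsilon)$, every $v\in H^1_0(\Omega)$ satisfies
$$
\int_\Omega v\,dx=-\int_\Omega x_1\gamma^\epsilon\cdot\nabla v\,dx+\int_\Omega(1-\gamma^\epsilon_1)\,v\,dx .
$$
The first term has modulus at most $CY^{6+5p}\|v\|_\epsilon$. In the second, $1-\gamma_1^\epsilon$ has mean zero on each period cell, whose side is $\epsilon BY$. Extend $v$ by zero and apply the Poincar\'e inequality on every cell. This bounds the second term by
$$
C\epsilon Y^7\|\nabla v\|\le C\epsilon\sqrt\kappa\,Y^7\|v\|_\epsilon\le CY^7\|v\|_\epsilon .
$$
By (\ref{1.3}),
\begin{equation}\label{3.7}
J\le CY^{12+10p}.
\end{equation}

If $p\ge12/\alpha$, then $\kappa^\alpha\ge Y^{24p}$. Hence (\ref{3.6}) and (\ref{3.7}) give the following result.

\begin{proposition}\label{pr3.2}
Let $d\ge2$, $\alpha\in(0,1/2)$ and $p=\lceil12/\alpha\rceil$, and let $\mu$ be sufficiently large in terms of $\alpha$ and $d$. For the coefficient (\ref{3.5}) and every $\epsilon\in(0,1/\kappa]$,
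$$
J\le\kappa^\alpha\ \text{ if $\Phi$ is true},\qquad J\ge\kappa^{1-\alpha}\ \text{ if $\Phi$ is false}.
$$
\end{proposition}

\section{Cost of solution and error control}

\subsection{Complexity of the energy}

Let ${\mathcal P}_m$ be the set of triples $(a,\kappa,\epsilon)$ with the following properties. The numbers $\kappa\ge2$ and $1/\epsilon\ge\kappa$ are integers, written in binary. The function $a$ satisfies (\ref{1.2}), and its amplitudes, phases and frequency components are rational numbers of modulus at most $m$, with at most $m\log_2\kappa$ bits each. The inequalities in (\ref{1.2}) are promised and need not be checked. For fixed $m$ and $d$, the length $\ell$ of the input is of order $|\log\epsilon|$. Cost means the number of bit operations, so polynomial time is the same as cost $|\log\epsilon|^{O(1)}$.

We first check that $J$ can be computed to any fixed relative accuracy in space polynomial in $\ell$. The Lipschitz constant of $A_\epsilon$ and the contrast are at most $2^{O(\ell)}$. Since $\Omega$ is convex, it follows that $\|u_\epsilon\|_{H^2}\le2^{O(\ell)}$. Let $u_h$ be the piecewise linear Galerkin solution on a uniform simplicial mesh of size $h$, and let $J_h$ be its energy. Then
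$$
0\le J-J_h=\|u_\epsilon-u_h\|_\epsilon^2\le h^22^{O(\ell)} .
$$
As $J\ge J_0$, a mesh with $h=2^{-O(\ell)}$ is sufficient. On such a mesh we may also replace $A_\epsilon$ on each simplex by a dyadic rational with small relative error, which changes $J_h$ by a small relative amount.

The resulting discrete energy is a quotient of two determinants of order $2^{O(\ell)}$, whose entries are computable in time polynomial in $\ell$. Integer determinants are computed by uniform circuits of polylogarithmic depth \cite{Be}, and hence in space polylogarithmic in the size of the matrix \cite{Bo}. Recomputing entries when they are needed, we obtain the lengths and the leading bits of both determinants in space $\ell^{O(1)}$.

Conversely, the coefficient (\ref{3.5}) together with $\epsilon=\kappa^{-\theta}$ belongs to ${\mathcal P}_m$ for some $m=m(\alpha,d)$, and it is computed from $\Phi$ in polynomial time. By Proposition \ref{pr3.2}, this is a reduction of the truth of $\Phi$ to the decision (\ref{1.5}).

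The reduction is also economical. The exponential time hypothesis states that, for some $c>0$, satisfiability of 3-CNF formulas with $n$ variables cannot be decided in time $O(2^{cn})$. By \cite{IPZ}, it implies that formulas with $\mu$ clauses cannot be decided in time $2^{o(\mu)}$. Unsatisfiability is the case of (\ref{2.1}) in which all quantifiers are universal. By (\ref{2.4}) and (\ref{3.5}), we have $\log\kappa/\log\log\kappa=\Theta(\mu)$. We arrive at the main result.

\begin{theorem}\label{th4.1}
Let $d\ge2$ and $\alpha\in(0,1/2)$. There is $m=m(\alpha,d)$ such that the following promise problem is PSPACE-complete: given an element of ${\mathcal P}_m$ for which $J\le\kappa^\alpha$ or $J\ge\kappa^{1-\alpha}$, decide which inequality holds. Under the exponential time hypothesis, no algorithm solves this problem at the cost
\begin{equation}\label{4.1}
\kappa^{o(1/\log\log\kappa)}\,|\log\epsilon|^{O(1)} .
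\end{equation}
Both statements remain true under the restriction $\epsilon=\kappa^{-\theta}$, for any fixed integer $\theta\ge1$.
\end{theorem}

For $\epsilon=\kappa^{-\theta}$, the finite element system above has $\kappa^{O(1)}$ unknowns and can be solved directly at the cost $\kappa^{O(1)}$. In this regime the conditional lower bound is therefore sharp up to a factor of order $\log\log\kappa$ in the exponent.

\subsection{Preconditioners and two-sided error bounds}

The form ${\rm b}(v,w)=\kappa^{-1}\int_\Omega\nabla v\cdot\nabla w\,dx$ satisfies ${\rm b}\le\abig_\epsilon\le\kappa\,{\rm b}$. Also, for any approximation $v\in H^1_0(\Omega)$, one Poisson problem gives the norm $\varrho$ of its residual in the space dual to $(H^1_0(\Omega),\|\nabla\cdot\|)$, and
$$
\varrho\le\|u_\epsilon-v\|_\epsilon\le\sqrt\kappa\,\varrho .
$$
These bounds use nothing about the coefficient except its range. Parts (ii) and (iii) below show that their exponents cannot be lowered at polylogarithmic cost.

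\begin{corollary}\label{co4.2}
Let $d\ge2$, $\alpha\in(0,1/2)$ and $m=m(\alpha/3,d)$. Unless ${\rm P}={\rm PSPACE}$, none of the following tasks can be performed for all elements of ${\mathcal P}_m$ at the cost $|\log\epsilon|^{O(1)}$. Under the exponential time hypothesis, none can be performed at the cost (\ref{4.1}).
\begin{itemize}
\item[\rm(i)] Compute $\int_\Omega v\,dx$ within a factor $2$ for some $v$ with $\|u_\epsilon-v\|_\epsilon\le\frac12\|u_\epsilon\|_\epsilon$, or with $\|u_\epsilon-v\|_{L^1}\le\frac12\|u_\epsilon\|_{L^1}$.
\item[\rm(ii)] For some symmetric form with ${\rm b}\le\abig_\epsilon\le\kappa^{1-\alpha}{\rm b}$, compute $\int_\Omega u_0\,dx$ within a factor $2$, where $u_0\in H^1_0(\Omega)$ solves ${\rm b}(u_0,w)=\int_\Omega w\,dx$ for all $w\in H_0^1(\Omega)$.
\item[\rm(iii)] For $v=0$, compute bounds $M_\ominus\le\|u_\epsilon-v\|_\epsilon\le M_\oplus$ with $M_\oplus\le\kappa^{1/2-\alpha}M_\ominus$.
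\item[\rm(iv)] Compute an interval $[\lambda,\kappa^{1-\alpha}\lambda]$ containing the largest eigenvalue of the homogenized matrix of $a$.
\end{itemize}
\end{corollary}

\noindent\emph{Proof.} For the instances of Proposition \ref{pr3.2} with the parameter $\alpha/3$, the two ranges of $J$ are separated by the factor $\kappa^{1-2\alpha/3}$. It suffices to locate $J$ within a factor $C\kappa^{1-\alpha}$.

In (i) we have $|\int v\,dx-J|\le J/2$. In the first case this follows from $\int(v-u_\epsilon)\,dx=\abig_\epsilon(u_\epsilon,v-u_\epsilon)$, and in the second from $u_\epsilon\ge0$. In (ii), formula (\ref{1.3}) gives $J\le\int u_0\,dx\le\kappa^{1-\alpha}J$. In (iii), $M_\ominus^2\le J\le M_\oplus^2$.

For (iv), note that $a$ is periodic and that Proposition \ref{pr3.2} holds for all small $\epsilon$. As $\epsilon\to0$, the solution $u_\epsilon$ converges in $L^2$ to the homogenized solution \cite{JKO}. So the homogenized energy satisfies the same two bounds. If $\Lambda$ is the largest eigenvalue of the homogenized matrix, this energy lies between $J_0/\Lambda$ and $C/\Lambda$, by (\ref{1.3}) and the Friedrichs inequality along the corresponding eigenvector. \hfill$\Box$

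\medskip
The integral of a finite element function stored in the QTT format is computed at a cost polynomial in the size of the representation. Thus (i) covers every tensor solver, whatever iteration and rank truncation it uses. Part (ii) covers every choice of the simplified coefficient $A_0$, and nonlocal preconditioners as well.

\section{Tensor ranks and comments}

\subsection{An unconditional example}

The bounds on cost in Section 4 rest on hypotheses from complexity theory. For the QTT format itself, a power of the contrast is unavoidable without any hypothesis. This is seen already for a constant plus one wave, which is the first class of examples in \cite{KR1}.

Let $d=1$, $n=2^l\ge4$, and
\begin{equation}\label{5.1}
A_\epsilon(x)=n^{-2}+\sin^2\pi(n+1)x .
\end{equation}
The contrast is $n^2+1$. By symmetry, $u_\epsilon'=(\frac12-x)/A_\epsilon$. Since $\int_0^1A_\epsilon^{-1}dx\le n$, we have $\|u_\epsilon\|_\epsilon\le\frac12\sqrt n$. Suppose that $\|u_\epsilon-v\|_\epsilon\le\delta\|u_\epsilon\|_\epsilon$ with $\delta\le1$. Then
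\begin{equation}\label{5.2}
\|u_\epsilon'-v'\|\le\tfrac12\delta n^{3/2},\qquad\|v'\|\le n^{3/2}.
\end{equation}

For $j=1,\dots,n$, let $U_j$ and $V_j$ be the restrictions of $u_\epsilon'$ and $v'$ to $((j-1)/n,j/n)$, translated to $(0,1/n)$. Put $h=1/(n(n+1))$. The $j$th translation takes the minimum point $j/(n+1)$ of $A_\epsilon$ to $(n+1-j)h$. Let $e_j$ be the $L^2$-normalized indicator of $((n-j)h,(n+1-j)h)$. These functions are orthonormal. On the corresponding intervals before translation, $A_\epsilon\le(1+\pi^2)n^{-2}$. The indices $j\le n/4$ alone therefore give
$$
\sum_j|(U_j,e_j)|\ge c_0n^2
$$
with an absolute constant $c_0\in(0,1)$.

Now let $v$ be piecewise linear on a uniform grid of $2^L\ge n$ cells, and let its nodal vector have QTT ranks at most $r$ in the usual order of digits. The rank at the cut after the $l$ leading digits shows that the $V_j$ lie in a space of dimension at most $r+1$; the additional dimension accounts for one end node. Let $\Pi$ be the orthogonal projection onto this space. Then
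$$
\sum_j|(V_j,e_j)|\le\|v'\|\Bigl(\sum_j\|\Pi e_j\|^2\Bigr)^{1/2}\le n^{3/2}\sqrt{r+1}.
$$
By (\ref{5.2}), we conclude that $c_0n^2\le n^{3/2}\sqrt{r+1}+\frac12\delta n^2$. Taking $\delta=c_0$, we obtain the following.

\begin{proposition}
There are absolute constants $\delta,c>0$ such that, for the coefficient (\ref{5.1}), every such function $v$ with relative energy error at most $\delta$ satisfies $r+1\ge cn$.
\end{proposition}

\subsection{Comments}

The solution in Section 5.1 has large ranks, but it is given by an explicit formula. Theorem \ref{th4.1} shows that for $d\ge2$ the obstacle lies in the problem itself and is not removed by a change of format.

Our hard instances have rational frequencies, because the input must be finite, and so they are periodic with a long period. Commensurability is not essential for the energy estimates. Changing the frequencies in (\ref{3.5}) by at most $c\epsilon/\kappa$ changes $A_\epsilon$ on $\Omega$ by at most $1/(2\kappa)$, and hence changes $J$ by at most a factor $2$.

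Lemmas \ref{le2.1} and \ref{le3.1} also have a purely geometric consequence. There is an absolute constant $m$ for which it is PSPACE-hard to decide whether a sum of $m$ cosines in two variables, with rational data, has an unbounded nodal domain.

The number $m$ produced by the proof is large, and we have not tried to reduce it. The smallest number of waves for which Theorem \ref{th4.1} holds remains open, as does the complexity of the case $d=1$.

\end{document}
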